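\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Phat}{\widehat{\Pb}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textsl{(#1):}}}
\newcommand{\oprocend}{\hfill$\bullet$}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
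\allowdisplaybreaks

\title{Data-driven distributionally robust optimization over a network without a shared multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network can solve a Wasserstein distributionally robust problem exactly by minimizing a sum of convex local costs, provided that the agents agree on one scalar multiplier in addition to the decision. This paper determines what is lost when they agree on the decision alone. We consider $n$ or more agents with $k$ independent samples each, and allow any convex local cost. We show that, in the worst case, the best attainable optimality gap is $(k\lambda)^{-1/2}$ up to powers of $\log\lambda$, where $\lambda=\min\{k,\lceil\log n\rceil\}$. Thus, without the multiplier, $n$ agents are worth about $\log n$ agents, and no number of them brings the gap much below $1/k$. The lower bound holds on one fixed scalar problem. The upper bound holds for every problem and is attained by averaging, once, suitably designed local estimates.
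\end{abstract}

\section{Introduction}

Most distributed optimization methods minimize a sum of convex costs, each known to one agent. Empirical risk minimization has this form, whatever the location of the data. Data-driven distributionally robust optimization (DRO) over a Wasserstein ball~\cite{MEK} is different, because the samples of all agents share one transport budget. Dualizing the budget restores the sum form at the price of one more variable on which the network must agree. In this paper we ask how much this variable is worth. If the local costs can be designed freely, but depend only on the original decision, how close can their sum bring the network to a solution of the DRO problem?

\subsubsection{Literature review}
Distributed algorithms that reach consensus on both the decision and the multiplier are given in~\cite{CC,CZBH}. Cherukuri, Zolanvari, Banjac, and Hota~\cite{CZBH} motivate theirs by stating, without proof, that the DRO problem has no equivalent sum form in the decision alone. That statement is our starting point. The works~\cite{IRGX,LLYC} give each agent its own Wasserstein ball. They study the resulting problem for heterogeneous clients, and not its distance from the pooled problem. For the conditional value-at-risk, averaging the robust objectives of batches of size $k$ causes a worst-case bias of order $k^{-1/2}$~\cite{LCDS}. Averaging local minimizers is analyzed for smooth strongly convex problems in~\cite{ZDW}, and its limitations are shown in~\cite{SSZ}. These results concern particular local costs or estimators.

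Arbitrary costs are studied in the theory of elicitation, which asks when a statistic exactly minimizes an expected loss. Convexity of the level sets of the statistic is necessary~\cite{Gneiting}. An auxiliary variable~\cite{FZ} or several observations per loss~\cite{CFMW} can remove this obstruction, and convexity of the loss can force additional variables~\cite{RA}. To our knowledge, the best approximation by arbitrary convex local costs has not been determined for DRO.

\subsubsection{Setup and contributions}
We first prove the statement of~\cite{CZBH}, and show that the approximation problem is degenerate if the costs may be nonconvex or the data may be split adversarially. We then consider convex costs and independent samples. Local Wasserstein balls give a gap of order $k^{-1/2}$, which does not improve as agents are added. Our main result, Theorem~\ref{th:main}, places the worst-case gap of the best design between
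\[
\frac{c}{\sqrt{k\lambda}\,\log\lambda}
\quad\text{and}\quad
\frac{C\log^2\lambda}{\sqrt{k\lambda}} .
\]
Local balls can therefore be beaten, but a gain by a factor $t$ takes a number of agents that is roughly exponential in $t^2$. The lower bound assumes no smoothness, curvature, or bound on the size of the local costs.

The upper bound estimates a polynomial approximation without bias, an idea from the estimation of nonsmooth functionals~\cite{LNS,CL}. Our polynomial is the mean output of the center-of-gravity method with approximate expectations~\cite{FGV}, when these are drawn from the outcome distribution of amplitude estimation~\cite{BHMT}. The use of such distributions as polynomials goes back to~\cite{BBCMW}. No quantum computation is involved.

\noindent\textbf{Notation:} Logarithms are natural, $\norm{\cdot}$ is the Euclidean norm, and $\norm{\cdot}_\infty$ is the supremum norm of a function. We write $(t)_+:=\max\{t,0\}$, and $[t]_a$ for the projection of $t$ onto $[-a,a]$. A convex body is a compact convex set with nonempty interior. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the optimization problem, but not on the numbers of agents and samples, the data distribution, or the local costs.

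\section{Problem statement}\label{sec:problem}

Let $\XX\subset\real^d$ be a convex body, $\Xi\subset\real^m$ a compact set, and $\theta>0$. As in~\cite{CZBH}, the loss $f(x,\xi)$ is locally Lipschitz, and convex in $x$. For a distribution $\Pb$ on $\Xi$, define
\[
J_\Pb(x):=\sup\{\Eb_\Qb[f(x,\xi)] \mid d_W(\Qb,\Pb)\le\theta\},
\]
where $\Qb$ ranges over distributions on $\Xi$ and $d_W$ is the $1$-Wasserstein metric. Agent $i\in\{1,\dots,N\}$ holds a dataset $S_i\in\Xi^k$, in which values may repeat. With $\Phat$ the empirical distribution of all $Nk$ samples, the DRO problem is
\begin{equation}\label{eq:dro}
\min_{x\in\XX}J_{\Phat}(x).
\end{equation}
A \emph{local cost} is a Borel function $\varphi:\Xi^k\times\XX\to\real$ that is continuous in $x$. We call it convex if it is convex in $x$. In place of~\eqref{eq:dro}, the network solves
\begin{equation}\label{eq:sum}
\min_{x\in\XX}\ \textstyle\sum_{i=1}^N\varphi(S_i,x).
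\end{equation}
The \emph{gap} is the largest value of $J_{\Phat}(x)-\min J_{\Phat}$ over the minimizers $x$ of~\eqref{eq:sum}. Thus, it depends neither on the communication graph nor on the method used to solve~\eqref{eq:sum}.

\subsubsection{Reformulation with a shared multiplier}
Let $B>0$ bound $\max f-\min f$ on $\XX\times\Xi$. For $y=(x,s)$ in $\YY:=\XX\times[0,B/\theta]$, set
\begin{align*}
g(y,\xi)&:=\theta s+\max_{\zeta\in\Xi}\{f(x,\zeta)-s\norm{\zeta-\xi}\},\\
F_\Pb(y)&:=\Eb_\Pb[g(y,\xi)].
\end{align*}
We write $F_S$ and $J_S$ when $\Pb$ is the empirical distribution of a dataset $S$. Strong duality~\cite{GK} gives
\begin{equation}\label{eq:dual}
J_\Pb(x)=\min_{0\le s\le B/\theta}F_\Pb(x,s),
\end{equation}
where larger $s$ are omitted because they do worse than $s=0$. Since $NF_{\Phat}=\sum_iF_{S_i}$, a sum of convex costs in $(x,s)$ solves~\eqref{eq:dro} exactly. Its epigraph form is the semi-infinite program of~\cite{CZBH}.

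The function $g$ is continuous, and it is convex and uniformly Lipschitz in $y$. By Dudley's entropy bound and the bounded differences inequality~\cite[Chapters 2 and 5]{Wainwright}, a dataset $S$ of $\ell$ independent samples from $\Pb$ satisfies
\begin{equation}\label{eq:unif}
\Pr\big(\norm{F_S-F_\Pb}_\infty>C\sqrt{u/\ell}\,\big)\le e^{-u},\qquad u\ge1.
\end{equation}
By~\eqref{eq:dual}, the same bound holds for $\norm{J_S-J_\Pb}_\infty$.

\subsubsection{Motivating example}
All our negative results use the following problem, which we call \emph{the example}. Let $\XX=[-1,1]$, $\Xi=[0,7]$, and $\theta=1/2$. Let $f(x,\cdot)$ interpolate linearly between the values
\[
\begin{array}{c|cccccc}
\xi&0&1&3&4&6&7\\\hline
f(x,\xi)&|x|-12&0&x-8&-x&-4&|x|
\end{array}
\]
Every distribution on $\{0,3,6\}$ can be written as
\[
\Pb_{\eta,h}:=(\tfrac12-\eta+h)\delta_0+2\eta\,\delta_3+(\tfrac12-\eta-h)\delta_6 .
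\]

\begin{lemma}\longthmtitle{Robust cost in the example}\label{le:example}
For $\Pb=\Pb_{\eta,h}$,
\begin{equation}\label{eq:example}
J_\Pb(x)-J_\Pb(0)=(|h|-\eta)_+|x|+2[h]_\eta\,x.
\end{equation}
In particular, if $\eta>0$ and $J_\Pb(x)<\min J_\Pb+\eta$, then
\begin{equation}\label{eq:pattern}
\begin{cases}
x<-1/2&\text{if }h=\eta,\\
x>1/2&\text{if }h=-\eta,\\
|x|<1/2&\text{if }|h|\ge5\eta.
\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
Moving mass one unit to the right from $0$, $3$, and $6$ gains $12-|x|$, $8-2x$, and $4+|x|$ per unit of mass. These gains are in decreasing order. Consider the plan that moves a total mass $1/2$, taking the atoms in this order. Let $s\ge4$ be the gain of the last atom used.

For $\xi\in\{0,3,6\}$, the maximum defining $g$ is attained at a node of the table. A node other than $\xi$ and $\xi+1$ yields at most $1-2s\le f(x,\xi+1)-s$. Hence the maximum is attained at $\xi$ or $\xi+1$, and $F_\Pb(x,s)$ equals the value of the plan. So the plan is optimal. It places total mass $(|h|-\eta)_+$ on $\{0,7\}$, mass $\eta+[h]_\eta$ at $3$, and mass $\eta-[h]_\eta$ at $4$. This gives~\eqref{eq:example}. The right-hand side of~\eqref{eq:example} is $\pm2\eta x$ for $h=\pm\eta$ and at least $2\eta|x|$ for $|h|\ge5\eta$, which gives~\eqref{eq:pattern}.
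\end{proof}

The next result settles the case of arbitrary data. Its first part uses the level-set argument from elicitation~\cite{Gneiting}.

\begin{proposition}\longthmtitle{Sum forms for arbitrary data}\label{pr:arbitrary}
\begin{enumerate}
\item In the example with $N=2$ and $k=5$, no local costs make the solution sets of~\eqref{eq:dro} and~\eqref{eq:sum} agree for all data, even if the costs are nonconvex and differ between agents.
\item In the example with $N=12$ and any $k$, every convex local cost has gap at least $1/12$ for some data.
\item For every problem and $\eps>0$, some local cost, possibly nonconvex, has gap at most $\eps$ for all data.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $S=(0,0,0,0,0)$ and $S'=(3,6,6,6,6)$. Up to constants, the objective of~\eqref{eq:dro} is $|x|/2$ for the data $(S,S)$, it is $0.3|x|-0.2x$ for $(S',S')$, and it is $0.1x$ for $(S,S')$ and $(S',S)$. The unique solution is $0$ in the first two cases and $-1$ in the last two. However, the objectives of~\eqref{eq:sum} in the first two cases add up to the same function as those in the last two. This function cannot have both $0$ and $-1$ as its unique minimizer.

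(ii) Let every agent hold $k$ copies of one of the points $0,3,6$. Let the numbers of agents of these types be $(10,2,0)$, $(0,2,10)$, or $(6,2,4)$. These correspond to $\eta=1/12$ and $h=5\eta,-5\eta,\eta$. Suppose that all three gaps are below $\eta$. By~\eqref{eq:pattern}, the right derivative of the objective of~\eqref{eq:sum} at $-1/2$ is negative in the first two cases and positive in the third. But the third objective is a convex combination of the first two.

(iii) Take a finite $\delta$-net of $\YY$ whose points have distinct $x$-components, and a continuous map $\varsigma:\XX\to[0,B/\theta]$ whose graph contains it. Set $\varphi(S,x):=F_S(x,\varsigma(x))$. A minimizer $x$ of~\eqref{eq:sum} satisfies $J_{\Phat}(x)\le F_{\Phat}(x,\varsigma(x))\le\min J_{\Phat}+C\delta$.
\end{proof}

The cost in (iii) hides the multiplier in the low-order digits of $x$ and is of no use to a convex solver. We therefore keep convexity and, in view of (ii), let the samples be drawn independently from an unknown distribution $\Pb$.

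We say that $\varphi$ is \emph{$(\eps,\beta)$-accurate for $N$ agents} if, for every $\Pb$, its gap exceeds $\eps$ with probability at most $\beta$. The agents in~\cite{CZBH} do not know the size of the network. We give them a lower bound $n$ on it, and define $\eps_\beta(n,k)$ as the infimum of all $\eps$ such that some convex local cost is $(\eps,\beta)$-accurate for every $N\ge n$. This cost may depend on $f,\XX,\Xi,\theta,n,k$, and $\beta$. Throughout the rest of the paper, $k\ge2$, $n\ge3$, and
\[
\lambda:=\min\{k,\lceil\log n\rceil\}\ge2 .
\]

\section{One-shot averaging for convex stochastic programs}\label{sec:generic}

In this section, $\YY\subset\real^D$ is any convex body, and $g$ is any continuous function on $\YY\times\Xi$ that is convex and uniformly Lipschitz in $y$. Then~\eqref{eq:unif} still holds. We construct a map $T:\Xi^k\to\real^D$ such that the average of the vectors $T(S_i)$ nearly minimizes $F_\Pb$.

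We use two tools from the Appendix. Lemma~\ref{le:search} gives a search that minimizes $F_\Pb$ over a convex body using $q_0\le C\log\lambda$ \emph{queries}. A query is a bounded function $\psi$ on $\Xi$, and its answer is meant to approximate $\Eb_\Pb[\psi]$. Lemma~\ref{le:round} rounds a number $u\in[-1,1]$ at random to one of $r$ nodes $u_0,\dots,u_{r-1}$, with probabilities $\pi_j(u)$ that are polynomials in $u$.

Let $\nu$ be the least odd integer with $\nu\ge16\log\lambda$. The \emph{repeated search} issues each query $\nu$ times and uses the median answer, so it makes $q:=\nu q_0\le C\log^2\lambda$ calls. Set
\[
r:=\lfloor\lambda/(8q)\rfloor,\qquad \Delta:=C_\star\sqrt{\lambda/k},
\]
where $C_\star$ is a sufficiently large constant. We assume that $\lambda$ exceeds a constant $\lambda_0$, chosen so that $\lambda\ge8q$. Then $r\ge\lambda/(16q)$ and $rq\le\lambda/8$.

\begin{quote}
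\emph{[Informal description of Algorithm~\ref{alg:local}]:} An agent first locates the minimizer coarsely. It has too few samples to answer the queries of a finer search. Instead, it runs the search for every possible sequence of rounded answers. It gives each run a signed weight whose expectation is the probability of that run under random rounding of the true answers. The weighted output is noisy, and averaging over the network removes the noise.
\end{quote}

\begin{algo}\longthmtitle{Local estimate $T(S)$}\label{alg:local}
\begin{enumerate}
\item Select disjoint parts of $S$: two parts $S',S''$ of size $\lfloor k/3\rfloor$, and blocks $S_{\ell,a}$ of size $\lfloor k/\lambda\rfloor$ for $1\le\ell\le q$ and $1\le a\le r$.
\item Set $\KK:=\{y\in\YY\mid F_{S'}(y)\le\min F_{S'}+3\Delta\}$, and let $y_c$ be its centroid. For a query $\psi$, let $e_\psi$ be its mean over $S''$, rounded to a nearest multiple of $\Delta$.
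\item For each $\jj\in\{0,\dots,r-1\}^q$, run the repeated search on $\KK$. If call $\ell$ has query $\psi$, answer $e_\psi+\Delta u_{j_\ell}$. Also compute a number $\alpha_{\jj,\ell}$ from the polynomial $\pi_{j_\ell}(u)$, by replacing each power $u^a$ with the product of the means of $(\psi-e_\psi)/\Delta$ over $S_{\ell,1},\dots,S_{\ell,a}$. Let $y_\jj\in\KK$ be the output of the run and $\alpha_\jj:=\prod_\ell\alpha_{\jj,\ell}$.
\item Return $T(S):=y_c+(1-1/\lambda)\sum_\jj\alpha_\jj(y_\jj-y_c)$.
\end{enumerate}
\end{algo}

\begin{proposition}\longthmtitle{Accuracy of one-shot averaging}\label{pr:average}
Let $\lambda\ge\lambda_0$ and $N\ge n$. For every $\Pb$, with probability at least $1-C\lambda e^{-\lambda/4}$, the point $\hat y:=\frac1N\sum_iT(S_i)$ lies in $\YY$ and
\[
F_\Pb(\hat y)-\min_\YY F_\Pb\le\frac{C\log^2\lambda}{\sqrt{k\lambda}} .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: the coarse estimates.} Set $v_\psi:=(\Eb_\Pb[\psi]-e_\psi)/\Delta$ and
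\[
U:=\max\big\{1,\ \norm{F_{S'}-F_\Pb}_\infty/\Delta,\ \max_\psi|v_\psi|\big\},
\]
where $\psi$ ranges over the queries of all runs. This variable depends only on $(S',S'')$. We claim that
\begin{equation}\label{eq:tail}
\Pr(U>t)\le e^{-t^2\lambda},\qquad t\ge1 .
\end{equation}
Fix $t$ and $S'$. Let $\Psi$ be the set of queries that can be issued when each earlier query $\psi$ is answered by some $e+\Delta u_j$ with $e\in\Delta\mathbb{Z}$ and $|e-\Eb_\Pb[\psi]|\le t\Delta$. This set does not depend on $S''$, and it has at most $(3tr)^q\le e^{t\lambda}$ elements. By Hoeffding's inequality, except with probability $2\exp(t\lambda-cC_\star^2t^2\lambda)$, every $\psi\in\Psi$ has its mean over $S''$ within $t\Delta/2$ of $\Eb_\Pb[\psi]$. In that case $|v_\psi|\le t$ on $\Psi$, and induction over the calls shows that all queries of all runs belong to $\Psi$. Together with~\eqref{eq:unif}, this proves~\eqref{eq:tail} for large $C_\star$. Integrating~\eqref{eq:tail} gives $\Eb[U^\lambda]\le2$.

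\emph{Step 2: the second moment.} Let $y^\star$ minimize $F_\Pb$, and set
\[
\LL_t:=\{y\in\YY\mid F_\Pb(y)\le F_\Pb(y^\star)+t\Delta\}.
\]
Let $\norm{\cdot}_*$ be the norm with unit ball $\LL_1-\LL_1$. By convexity, $\norm{y-y^\star}_*\le t$ on $\LL_t$ for $t\ge1$. Since $\KK\subset\LL_{3+2U}\subset\LL_{5U}$,
\[
\norm{T-y^\star}_*\le5U+10U\textstyle\sum_\jj|\alpha_\jj| .
\]
Condition on $(S',S'')$. The mean of $(\psi-e_\psi)/\Delta$ over a block has expectation $v_\psi$. Its second moment is at most $U^2+C\lambda/(k\Delta^2)\le2U^2$. As the blocks are independent,
\begin{equation}\label{eq:weights}
\Eb[\alpha_\jj\mid S',S'']=\textstyle\prod_{\ell=1}^q\pi_{j_\ell}(v_{\psi_\ell})=:p_\jj,
\end{equation}
where $\psi_\ell$ is the query of call $\ell$ in run $\jj$. By Minkowski's inequality and the coefficient bound of Lemma~\ref{le:round}, the conditional $L^2$-norm of $\sum_\jj|\alpha_\jj|$ is at most $(3\sqrt2\,U)^{rq}$. Using $rq\le\lambda/8$, we obtain
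\begin{equation}\label{eq:second}
\Eb\norm{T-y^\star}_*^2\le225\cdot18^{rq}\,\Eb[U^{2rq+2}]\le450\,e^{\lambda/2}.
\end{equation}

\emph{Step 3: the mean.} Suppose that $U=1$. Then $\LL_1\subset\KK\subset\LL_5$. Moreover, $(p_\jj)$ is the law of a random run in which, given the past, each answer is within $20\Delta/r$ of the true expectation with probability at least $3/4$. Each median misses this accuracy with probability at most $e^{-\nu/8}\le\lambda^{-2}$. So all medians have it with probability at least $1-1/\lambda$. All outputs lie in $\LL_5$. Hence Lemma~\ref{le:search}, Jensen's inequality, and $r\le\lambda$ give
\[
y':=\textstyle\sum_\jj p_\jj y_\jj\in\LL_{C/r}.
\]
The centroid satisfies the classical inclusion $y_c-(\KK-y_c)/D\subset\KK$, and therefore $y_c+(\KK-\KK)/(D+1)\subset\KK$. Thus, whenever $\norm{v}_*\le1/((D+1)\lambda)$, we have $y_c+\lambda v\in\LL_5$. By~\eqref{eq:weights},
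\[
\Eb[T\mid S',S'']+v=(1-\tfrac1\lambda)y'+\tfrac1\lambda(y_c+\lambda v)\in\LL_{C/r}.
\]
By convexity, the point $\bar y:=\Eb[T\mid U=1]\in\LL_5$ also satisfies $\bar y+v\in\LL_{C/r}$ for all such $v$.

\emph{Step 4: averaging.} From~\eqref{eq:tail},~\eqref{eq:second}, and the Cauchy--Schwarz inequality, $\norm{\Eb[T]-\bar y}_*\le Ce^{-\lambda/4}$. By John's theorem, $\norm{\cdot}_*$ is within a factor $\sqrt D$ of an inner product norm. Since $N\ge e^{\lambda-1}$, inequality~\eqref{eq:second} gives $\Eb\norm{\hat y-\Eb[T]}_*^2\le Ce^{-\lambda/2}$. By Markov's inequality, $\norm{\hat y-\bar y}_*\le1/((D+1)\lambda)$ with the stated probability. In that case $\hat y\in\LL_{C/r}$. The result follows from $\Delta/r\le16C_\star q/\sqrt{k\lambda}$.
\end{proof}

Algorithm~\ref{alg:local} computes centroids and has large constants. Its purpose is to establish the attainable rate, and we do not propose it as a numerical method.

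\section{Sums of convex local costs for DRO}

We now return to~\eqref{eq:dro}. The next result shows that the quadratic costs built from Algorithm~\ref{alg:local} are optimal among all convex costs, up to a factor of order $\log^3\lambda$.

\begin{theorem}\longthmtitle{Best gap without a shared multiplier}\label{th:main}
\begin{enumerate}
\item For every problem and $\beta\in(0,1)$, there is a constant $C$ such that, for all $n$ and $k$,
\[
\eps_\beta(n,k)\le\frac{C\log^2\lambda}{\sqrt{k\lambda}} .
\]
\item In the example, for $\beta\le10^{-6}$ and all $n$ and $k$,
\[
\eps_\beta(n,k)\ge\frac{c}{\sqrt{k\lambda}\,\log\lambda} .
\]
\item In the example, let $n$ exceed a universal constant. If a convex local cost is $(\eps,10^{-6})$-accurate for the single size $N=n$, then $\eps\ge c/(\sqrt k\,\lambda^{3/2}\log\lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Here constants may depend on $\beta$. Suppose first that $\lambda$ is large enough for Proposition~\ref{pr:average} to apply with failure probability at most $\beta/2$. Let $T_x$ be the $x$-component of $T$, and set
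\[
\varphi(S,x):=\norm{x-T_x(S)}^2 .
\]
When $\hat y\in\YY$, its $x$-component $\hat x$ is the unique solution of~\eqref{eq:sum}. By~\eqref{eq:dual}, $J_\Pb(\hat x)-\min J_\Pb\le F_\Pb(\hat y)-\min F_\Pb$. Replacing $\Pb$ with $\Phat$ on the left adds at most $2\norm{J_{\Phat}-J_\Pb}_\infty$. By~\eqref{eq:unif} and $N\ge\lambda$, this is at most $C/\sqrt{k\lambda}$ with probability at least $1-\beta/2$.

The remaining values of $\lambda$ are bounded. For them, use the local ball $\varphi(S,x):=J_S(x)$. Its gap is at most
\[
2\norm{J_{\Phat}-J_\Pb}_\infty+\tfrac2N\textstyle\sum_i\norm{J_{S_i}-J_\Pb}_\infty .
\]
This has expectation at most $C/\sqrt k$ by~\eqref{eq:unif}, and Markov's inequality completes the proof.
\end{proof}

For the lower bound, we turn the pattern~\eqref{eq:pattern} into a polynomial in $h$ that changes quickly near zero and grows slowly elsewhere. The difficulty is that the slopes of $\varphi$ are unrestricted, so rare datasets could dominate the sum. Step 3 below controls this effect: a few agents cannot distinguish $h=\eta$ from $h=-\eta$, so they cannot be the ones that determine the decision.

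\begin{proof}[Proof of (ii)]
It suffices to take $\beta=10^{-6}$. Set $\gamma:=10^{-5}$ and
\[
\omega:=\sqrt{k\lambda},\qquad H:=\frac{\lambda}{10\,\omega},\qquad \eta:=\frac{\kappa}{\omega\log\lambda},
\]
where $\kappa$ is a small universal constant. The constants $C,C_1,C_2,C_3$ below do not depend on $\kappa$. We have $5\eta\le H\le1/10$. Since $\eps_\beta(n,k)$ is nonincreasing in $n$, we may assume that $n$ exceeds a constant depending only on $\kappa$. Suppose, for a contradiction, that a convex $\varphi$ is $(\eta/2,\beta)$-accurate for all $N\ge n$. Write $\Pb_h:=\Pb_{\eta,h}$ for $|h|\le H$.

\emph{Step 1: reduction to two sums.} Let $a(S)\le b(S)$ be the right derivatives of $\varphi(S,\cdot)$ at $-1/2$ and $1/2$. Set $z:=a+b$ and $w:=b-a\ge0$, and let $Z_N$ and $W_N$ be their sums over the agents.

We have $\eta\sqrt{nk}\to\infty$ as $n\to\infty$, uniformly in $k$. So~\eqref{eq:unif} gives $\norm{J_{\Phat}-J_{\Pb_h}}_\infty<\eta/4$ with probability at least $1-\beta$. With probability at least $1-2\beta$, all minimizers of~\eqref{eq:sum} therefore satisfy~\eqref{eq:pattern}. Reading off the signs of $\sum_ia(S_i)$ and $\sum_ib(S_i)$, we obtain
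\begin{equation}\label{eq:signs}
\begin{cases}
Z_N>W_N&\text{if }h=\eta,\\
Z_N<-W_N&\text{if }h=-\eta,\\
|Z_N|<W_N&\text{if }5\eta\le|h|\le H.
\end{cases}
\end{equation}

\emph{Step 2: likelihood ratios.} Let $k_0$ and $k_6$ count the samples of $S$ equal to $0$ and $6$, and let $G:=\{S\mid|k_0-k_6|\le5\omega\}$. If $\lambda=k$, then $G$ contains every dataset. Otherwise $n\le e^\lambda$. The mean of $k_0-k_6$ is $2hk\in[-\omega/5,\omega/5]$, so Hoeffding's inequality gives $\Pb_h^k(G^c)\le e^{-11\lambda}$.

Let $\mu_h$ be $\Pb_h^k$ conditioned on $G$. From now on, $\Pr_h$ and $\Eb_h$ refer to independent datasets with law $\mu_h$. For
\begin{equation}\label{eq:range}
n\le N\le24\,e^{1.4\lambda}n,
\end{equation}
the conditioning changes probabilities by at most $24n^{-8}\le\beta$. Thus~\eqref{eq:signs} holds with $\Pr_h$-probability at least $1-3\beta$.

The density of $\Pb_h^k$ with respect to $\Pb_0^k$ is
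\[
\Lambda_h=(1+u)^{k_0}(1-u)^{k_6},\qquad u:=h/(\tfrac12-\eta).
\]
For complex $h$ with $|h|\le2H$, we have $|u|\le2.5|h|\le\frac12\sqrt{\lambda/k}$. Using $|\log(1+u)-u|\le|u|^2$, we get
\begin{equation}\label{eq:lr}
|\log\Lambda_h|\le5\omega|u|+k|u|^2\le14\,\omega|h|\quad\text{on }G .
\end{equation}
Also, $\Pb_h^k(G)\ge1/2$, and this probability is even in $h$. For small $\kappa$, we therefore have the inequalities between measures
\begin{equation}\label{eq:dom}
|\mu_\eta-\mu_{-\eta}|\le\delta\mu_\eta,\qquad \mu_h\le3e^{14\omega|h|}\mu_\eta,
\end{equation}
with $\delta\le C\kappa$.

\emph{Step 3: the scale of $Z_N$.} For $N$ satisfying~\eqref{eq:range}, let $\sigma_N$ be the least $t$ such that $\Pr_h(|Z_N|>t)\le\gamma$ for both $h=\pm\eta$. It is positive by~\eqref{eq:signs}. Consider any $t>0$ with $\Pr_h(|Z_N|>t)\le1/300$ for both $h=\pm\eta$, and put
\[
\bar z:=[z]_{60t},\qquad\Gamma:=N(\Eb_\eta[\bar z]-\Eb_{-\eta}[\bar z]).
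\]
With $C_1$ from Lemma~\ref{le:sums}, we claim that
\begin{equation}\label{eq:scale}
\sigma_N\le\Gamma+t/2\le(2C_1+1/2)\,t .
\end{equation}
The second inequality follows directly from that lemma.

For the first, couple $S_i\sim\mu_\eta$ and $S_i'\sim\mu_{-\eta}$ maximally, independently over $i$. On the event $S_i\ne S_i'$, the laws of $S_i$ and $S_i'$ add up to $|\mu_\eta-\mu_{-\eta}|$. By~\eqref{eq:dom} and Lemma~\ref{le:sums}, the sum $\sum_i(\bar z(S_i)-\bar z(S_i'))$ has mean $\Gamma$ and variance at most $2\delta C_1t^2$. It differs from $Z_N-Z_N'$ with probability at most $N\delta\mu_\eta(|z|>60t)\le\delta C_1$. By Chebyshev's inequality, $Z_N-Z_N'\le\Gamma+t/2$ except with probability $9\delta C_1$. By~\eqref{eq:signs}, $Z_N>0>Z_N'$ except with probability $6\beta$, and then both $|Z_N|$ and $|Z_N'|$ are at most $Z_N-Z_N'$. For small $\kappa$ we have $6\beta+9\delta C_1\le\gamma$, which proves~\eqref{eq:scale}.

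We apply~\eqref{eq:scale} in two ways. Write $\sigma:=\sigma_n$ and define
\[
M(h):=n\int_G[z]_{60\sigma}\,\Lambda_h\,d\Pb_0^k .
\]
This is a polynomial of degree at most $k$. For real $|h|\le H$, it equals $n\Pb_h^k(G)\,\Eb_h[[z]_{60\sigma}]$. Taking $N=n$ and $t=\sigma$ in~\eqref{eq:scale} gives $\Gamma\ge\sigma/2$, and hence
\begin{equation}\label{eq:jump}
M(\eta)-M(-\eta)\ge\sigma/4 .
\end{equation}
Next, $Z_{2N}$ is a sum of two copies of $Z_N$. So~\eqref{eq:scale} applies to $2N$ agents with $t=2\sigma_N$, and gives $\sigma_{2N}\le(4C_1+1)\sigma_N$. With $C_2:=\log_2(4C_1+1)$, we conclude that
\begin{equation}\label{eq:doubling}
\sigma_{2^jn}\le2^{C_2j}\sigma\quad\text{whenever }1\le2^j\le24\,e^{1.4\lambda}.
\end{equation}

\emph{Step 4: the growth of $M$.} Fix $5\eta\le|h|\le H$, and set $R:=3e^{14\omega|h|}\le3e^{1.4\lambda}$. Choose $N=2^jn$ with $4R\le2^j<8R$, and let $t:=(8R)^{C_2}\sigma$. Then~\eqref{eq:range} holds, and $t\ge\sigma_N$ by~\eqref{eq:doubling}.

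By~\eqref{eq:dom}, $\mu_\eta$ is a mixture in which $\mu_h$ has weight $1/R$. By Chebyshev's inequality, $N$ draws from this mixture include at least $n$ draws from $\mu_h$, except with probability $1/n$. Convexity of $\varphi$ ensures $w\ge0$, so discarding the other draws can only decrease $W_N$. Using~\eqref{eq:signs} at $h$ and then at $\eta$,
\begin{align}
\Pr\nolimits_h(|Z_n|>t)&\le3\beta+1/n+\Pr\nolimits_\eta(W_N>t)\label{eq:thin}\\
&\le6\beta+1/n+\gamma\le1/300.\notag
\end{align}
Lemma~\ref{le:sums} now gives $n|\Eb_h[[z]_{60t}]|\le C_1t$. Lowering the truncation level from $60t$ to $60\sigma$ changes this quantity by at most
\[
60t\,n\mu_h(|z|>60\sigma)\le60tR\,n\mu_\eta(|z|>60\sigma)\le60C_1Rt .
\]
Therefore, for a universal constant $C_3$,
\begin{equation}\label{eq:growth}
|M(h)|\le C_3\,\sigma\,e^{C_3\omega|h|},\qquad5\eta\le|h|\le H .
\end{equation}

\emph{Step 5: the contradiction.} Let $Q$ be the Taylor polynomial of $M$ at zero of order $r:=\lceil C_3+11\rceil\lambda$. If $\lambda=k$, then $Q=M$. Otherwise $n\le e^\lambda$, and~\eqref{eq:lr} gives $|M(h)|\le60\sigma e^{3.8\lambda}$ on the complex disc $|h|\le2H$. Cauchy's estimates then yield
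\[
|Q-M|\le60\sigma e^{3.8\lambda}2^{-r}\le\sigma/16\quad\text{on }[-H,H].
\]
Set $\tau:=\eta/H=10\kappa/(\lambda\log\lambda)$, so that $\tau r\log r\le C\kappa$. By~\eqref{eq:growth}, for small $\kappa$ the polynomial $t\mapsto Q(Ht)/((C_3+1)\sigma)$ satisfies the hypotheses of Lemma~\ref{le:poly}. Hence $Q(\eta)-Q(-\eta)\le C\kappa\sigma$. By~\eqref{eq:jump}, this difference is at least $\sigma/8$. This is impossible for small $\kappa$.
\end{proof}

\begin{proof}[Proof of (iii)]
Repeat the proof of (ii) with both $H$ and $\eta$ divided by $\lambda$. Steps 1 and 2 and inequality~\eqref{eq:jump} hold for $N=n$, but~\eqref{eq:doubling} is no longer available. In Step 4, we now have $3e^{14\omega|h|}\le13$. Take $R=13$, $N=52n$, and $t=52\sigma$. Since $W_N$ is a sum of $52$ copies of $W_n$,
\[
\Pr\nolimits_\eta(W_N>t)\le52\Pr\nolimits_\eta(W_n>\sigma)\le52(\gamma+3\beta).
\]
The right-hand side of~\eqref{eq:thin} is again at most $1/300$, and~\eqref{eq:growth} follows as before. As $\tau$ is unchanged, Step 5 gives the same contradiction.
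\end{proof}

The proofs also establish these bounds when suboptimality is measured by $J_\Pb$ in place of $J_{\Phat}$. By~\eqref{eq:unif}, a solution of~\eqref{eq:dro} has $J_\Pb$-suboptimality $O((nk)^{-1/2})$. In this sense, the shared multiplier raises the effective sample size from about $k\lambda$ to $kn$. Without it, part (ii) rules out a gap below $c/(k\log k)$ for every $n$. Part (iii) shows that even exact knowledge of the network size leaves the gain over $k^{-1/2}$ polylogarithmic in $n$.

\begin{remark}\longthmtitle{Comparison with local balls}
The cost $\varphi(S,x)=J_S(x)$ is that of~\cite{IRGX} with equal weights and radii $\theta$. The bound $O(k^{-1/2})$ proved above for it cannot be improved by adding agents. In the example, let $\Pb=\Pb_{\eta,\eta}$ with $\eta\le1/10$, and write an agent's empirical distribution as $\Pb_{\hat\eta,\hat h}$. A fourth-moment bound gives $\Eb|\hat h|\ge c_0/\sqrt k$ for a small universal $c_0$. Choose $\eta=c_0/(4\sqrt k)$. In~\eqref{eq:example}, the coefficient of $|x|$ then has mean at least $3\eta$, and that of $x$ has mean at most $2\eta$ in absolute value. As $N\to\infty$, the solution of~\eqref{eq:sum} is almost surely eventually $0$, and the gap tends to $2\eta$. This parallels the batch bias found in~\cite{LCDS}. \oprocend
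\end{remark}

\begin{remark}\longthmtitle{Scope of the lower bounds}
The lower bounds concern the form~\eqref{eq:sum}, with a fixed radius and the same rule $\varphi$ at every agent. They are worst-case statements, and some problems have an exact sum form, for example when one value of $s$ is optimal in~\eqref{eq:dual} for all $x$ and $\Pb$. They are not bounds on communication, since the agents may exchange any number of messages while solving~\eqref{eq:sum}. \oprocend
\end{remark}

\section{Conclusions}
We have determined, up to a factor of order $\log^3\lambda$, how well a sum of convex local costs can approximate a Wasserstein DRO problem in the worst case. The gap decreases roughly as $(k\log n)^{-1/2}$ until it reaches about $1/k$, whereas consensus on one additional scalar makes it zero. The exact power of $\log\lambda$ remains open. When the network size is known exactly, our bounds place the exponent of $\lambda$ between $1/2$ and $3/2$. The dependence on the dimension and on a vanishing radius is also not addressed here.

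\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

The first two lemmas support Proposition~\ref{pr:average}. They adapt the constructions of~\cite{FGV} and~\cite{BHMT}, respectively.

\begin{lemma}\longthmtitle{Search with approximate expectations}\label{le:search}
Let $g$ be as in Section~\ref{sec:generic} and let $\KK\subset\YY$ be a convex body. There is a deterministic procedure that makes $q_0=(D+1)\lceil3D\log\lambda\rceil$ adaptive queries $\psi:\Xi\to[-C,C]$ and, for any answers, returns a point $y\in\KK$. If every answer is within $\rho$ of $\Eb_\Pb[\psi]$, then
\[
F_\Pb(y)\le\min_\KK F_\Pb+\frac{\max_\KK F_\Pb-\min_\KK F_\Pb}{\lambda}+C\rho .
\]
\end{lemma}
\begin{proof}
Start with $\KK_1=\KK$. At step $t$, let $y_t$ be the centroid of $\KK_t$. Query $g(y_t,\cdot)$ and the $D$ coordinates of the least-norm subgradient of $g(\cdot,\xi)$ at $y_t$. The expectation of this subgradient is a subgradient of $F_\Pb$. Let $a_t$ be the vector of answers for it, and set $\KK_{t+1}:=\{y\in\KK_t\mid a_t^\top(y-y_t)\le0\}$. If $a_t=0$, cut with the first coordinate vector instead.

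By Gr\"unbaum's theorem~\cite{Grunbaum}, a cut through the centroid retains between $1/e$ and $1-1/e$ of the volume. After $\lceil3D\log\lambda\rceil$ steps, less than a fraction $\lambda^{-D}$ remains. Let $y^\circ$ minimize $F_\Pb$ on $\KK$. Some point $y$ of $y^\circ+(\KK-y^\circ)/\lambda$ has then been removed, say at step $t$. As $a_t^\top(y-y_t)\ge0$,
\[
F_\Pb(y_t)\le F_\Pb(y)+\rho\sqrt D\operatorname{diam}\YY .
\]
By convexity, $F_\Pb(y)$ is at most the sum of the first two terms of the claimed bound. Returning the first centroid with the least reported value loses at most a further $2\rho$.
\end{proof}

\begin{lemma}\longthmtitle{Rounding with polynomial probabilities}\label{le:round}
For every integer $r\ge1$, there are nodes $u_0,\dots,u_{r-1}\in[-1,1]$ and polynomials $\pi_0,\dots,\pi_{r-1}$ of degree less than $r$ with the following properties. For $u\in[-1,1]$, the vector $(\pi_j(u))_j$ is a probability vector that gives mass at least $3/4$ to $\{j\mid|u_j-u|\le20/r\}$. The absolute values of the coefficients of all the $\pi_j$ sum to at most $3^r$.
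\end{lemma}
\begin{proof}
Let $\Phi(t):=|r^{-1}\sum_{\ell=0}^{r-1}e^{\mathrm{i}\ell t}|^2$, $t_j:=2\pi j/r$, and $u_j:=\cos t_j$. Define
\begin{align*}
\pi_j(\cos t)&:=\tfrac12\big(\Phi(t-t_j)+\Phi(t+t_j)\big)\\
&\phantom{:}=\frac1r+\frac2r\sum_{\ell=1}^{r-1}\Big(1-\frac\ell r\Big)\cos(\ell t_j)\cos(\ell t).
\end{align*}
These numbers are nonnegative and sum to one. The function $\cos(\ell t)$ is the Chebyshev polynomial of degree $\ell$ in $\cos t$. By the three-term recurrence, its coefficients have absolute sum at most $3^\ell$. This gives the coefficient bound.

For $0<|t|\le\pi$, we have $\Phi(t)\le\pi^2/(rt)^2$. So the points $t_j$ at circular distance more than $6\pi/r$ from $t$ have total weight $\sum\Phi(t-t_j)\le2\sum_{\ell\ge3}(2\ell)^{-2}\le1/4$. The same holds for $-t$. Since the cosine is even and $1$-Lipschitz, the claim follows.
\end{proof}

The last two lemmas support the lower bounds.

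\begin{lemma}\longthmtitle{Truncated moments of a small sum}\label{le:sums}
Let $Z_N$ be a sum of $N$ independent copies of a real random variable $z$. If $t>0$ and $\Pr(|Z_N|>t)\le1/300$, then $\bar z:=[z]_{60t}$ satisfies
\[
N\Eb[\bar z^2]\le C_1t^2,\qquad N|\Eb[\bar z]|\le C_1t,
\]
and $N\Pr(|z|>60t)\le C_1$, where $C_1$ is universal.
\end{lemma}
\begin{proof}
For partial sums of i.i.d.\ variables, Montgomery-Smith's inequality~\cite{MS} states that
\[
\Pr\big(\max_{j\le N}|Z_j|>30t\big)\le9\Pr(|Z_N|>t).
\]
Outside the event on the left, no summand is truncated. So the partial sums $\bar Z_j$ of the truncated variables satisfy $\Pr(\max_j|\bar Z_j|>30t)\le1/32$.

Hoffmann-J{\o}rgensen's inequality~\cite[Proposition 6.8]{LT} states that, for independent summands, $\Pr(\max_j|\bar Z_j|>t_0)\le1/32$ implies $\Eb[\max_j\bar Z_j^2]\le32\,\Eb[\max_i\bar z_i^2]+32t_0^2$. Hence
\[
\Eb[\bar Z_N^2]=N\Eb[\bar z^2]+N(N-1)(\Eb[\bar z])^2\le144000\,t^2,
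\]
which implies all three bounds.
\end{proof}

\begin{lemma}\longthmtitle{Polynomials with controlled growth}\label{le:poly}
Let $r\ge3$ be an integer and $0<\tau\le1/(10r\log r)$. Let $Q$ be a real polynomial of degree at most $r$ with $|Q(t)|\le e^{r|t|}$ for $5\tau\le|t|\le1$. Then $|Q(\tau)-Q(-\tau)|\le C\tau r\log r$, where $C$ is universal.
\end{lemma}
\begin{proof}
Assume $Q\ne0$. Set $b:=1/(r\log r)$ and $A:=\max_{|t|\le5\tau}(\log|Q(t)|)_+$. Since $|Q|\le e^r$ on $[1/2,1]$, the extremal property of Chebyshev polynomials gives
\[
|Q(t)|\le e^r(2|4t-3|)^r\le(1+|t|)^{6r},\qquad|t|\ge1 .
\]
Thus $\log|Q(t)|\le6r\log(1+|t|)$ whenever $|t|\ge5\tau$. For real $a$, the Poisson inequality for polynomials yields
\begin{align*}
\log|Q(a\pm\mathrm{i}b)|&\le\frac1\pi\int_\real\frac{b\log|Q(a+u)|}{u^2+b^2}\,du\\
&\le\frac{10\tau A}{\pi b}+6r|a|+\frac{6r}{\pi}\int_\real\frac{b\log(1+|u|)}{u^2+b^2}\,du\\
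&\le A/2+6r|a|+C .
\end{align*}
Here, the last integral is at most $Cb\log(1/b)\le C/r$.

The function $Q(\zeta)e^{-r^2\zeta^2}$ is therefore bounded by $e^{A/2+C}$ on the boundary of the strip $|\operatorname{Im}\zeta|\le b$. It tends to zero at infinity in the strip, so the same bound holds inside. As $rb\le1$, we obtain $\log|Q|\le A/2+C$ on the disc $|\zeta|\le b$. This disc contains $[-5\tau,5\tau]$, whence $A\le2C$. So $Q$ is bounded on the disc by a universal constant, and Cauchy's estimate gives $|Q'|\le C/b$ on $[-\tau,\tau]$.
\end{proof}

\end{document}
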